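\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemmaA}{Lemma}[section]
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Convergence of Variance-Reduced Langevin Dynamics under a Log-Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinoshita and Suzuki proved that two variance-reduced Langevin algorithms, SVRG-LD and SARAH-LD, converge in KL-divergence under smoothness and a Log-Sobolev inequality. The gradient estimators of these algorithms depend on past iterates, and the original proof follows this dependence through two nested recursions. We give one short proof for both algorithms that needs neither recursion. A triangle inequality bounds every stochastic gradient used so far in an epoch by the true gradient at the current point. The KL-divergence then satisfies a differential inequality in which the past does not appear. This recovers both theorems with the same rate and smaller constants, for a larger range of step sizes, and with no condition relating the batch size to the epoch length.
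\end{abstract}

\section{Introduction}

\subsection{Background and Organization}

Langevin Monte Carlo (LMC) samples from a Gibbs distribution $\nu\propto\e^{-\gamma F}$ by adding Gaussian noise to gradient descent. \citet{VW2019} showed that smoothness and a Log-Sobolev inequality (LSI) make it converge exponentially fast in Kullback-Leibler (KL) divergence, up to a bias proportional to the step size. When $F$ is an average of $n$ functions, each step costs $n$ gradient evaluations. This cost can be lowered by variance reduction, which \citet{D2016} brought to Langevin algorithms.

\citet{KS2022} extended the guarantee of Vempala and Wibisono to the SVRG estimator \citep{JZ2013} and the SARAH estimator \citep{N2017}. The obstacle is a feedback loop. The error of the estimator depends on how far the iterates have moved during the epoch, and this distance depends on earlier values of the estimator. Their proof unrolls the loop by a discrete Gr\"onwall argument and uses Talagrand's inequality to convert past gradients into past KL-divergences. The outcome is a recursion with up to $m$ terms, where $m$ is the epoch length, and a second induction solves it.

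We show that the loop need not be unrolled. Section~\ref{s2} describes the setting, Section~\ref{s3} states the results, and Section~\ref{s4} discusses their limits. Appendix~\ref{app} contains the complete proof.

\subsection{Contributions}

Our contribution is a simpler proof of Theorems 1 and 2 of \citet{KS2022}. The new step is Lemma~\ref{lem:epoch}. It represents the history of an epoch by a single number, the largest root-mean-square norm of a stochastic gradient, and bounds this number in terms of the \emph{current} point. After that, the argument is the one for LMC with exact gradients. There is no recursion for gradient moments, no delayed recursion for the KL-divergence, no transport inequality, and no auxiliary Lyapunov function. Table~\ref{tab} compares this with earlier approaches.

The proof also gives slightly more. Write $L$ for the smoothness constant, $\alpha$ for the LSI constant and $\kappa=\gamma L/\alpha\ge1$. The admissible step size grows from order $1/(\kappa mL)$ to order $1/(mL)$, and SVRG-LD no longer needs a batch size of at least $m$.

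\begin{table}[ht]
\centering\small
\caption{How analyses of variance-reduced Langevin algorithms handle the past. The three middle rows concern other estimators or stronger assumptions.}
\label{tab}
\begin{tabular}{llp{6.4cm}}
\toprule
Work & Estimator & Treatment of past iterates\\
\midrule
\citet{KS2022} & SVRG, SARAH & Discrete Gr\"onwall argument, Talagrand's inequality and a delayed recursion\\
\citet{B2022} & PAGE & Recursion for the error, summed over time\\
\citet{SSR2022} & MARINA type & Recursion for the error and a Lyapunov function\\
\citet{SWN2023} & SVRG & Uniform moment bound from a confining regularizer\\
This paper & SVRG, SARAH & One scalar inequality at the current time\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Works}

We know of no other proof of the two theorems under their original assumptions. The closest result under LSI is due to \citet{SSR2022}. They assume that the mean-square error of the estimator contracts at every step up to additive terms, as it does under random restarts, and they add a tuned multiple of this error to the KL-divergence. Epochs of fixed length do not directly supply such a contraction. \citet{B2022} and \citet{S2026} obtain time-averaged Fisher information bounds for estimators with random restarts or momentum. \citet{SWN2023} treat SVRG in the mean-field setting and obtain sharper rates under additional smoothness. They require a strongly convex regularizer and a loss with bounded gradient.

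Apart from the use of a maximum over the epoch, our tools are known. Differentiating the KL-divergence along one interpolated step comes from \citet{CB2018} and \citet{VW2019}; \citet[Lemma 12]{B2022} give a version for random drifts. Inequality \eqref{eq:grad}, which takes the place of Talagrand's inequality, is due to \citet{C2022}. To apply it to LMC, they and \citet{B2022} compare the gradient at the start of a step with the gradient at the interpolated point and rearrange. Lemma~\ref{lem:epoch} extends that comparison to a whole epoch of stochastic gradients. The extension is what removes the memory: inserting \eqref{eq:grad} directly into the original proof would only replace past KL-divergences by past Fisher informations.

The minibatch variance formula and the orthogonality of SARAH increments \citep{N2017} are also used by \citet{KS2022}. We differentiate the entropy without a Fokker-Planck equation, in the spirit of the proofs of de Bruijn's identity by \citet{R2011} and \citet{HS2015}. We prove all of these ingredients below.

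\subsection{Notation}

We write $|x|$ for the Euclidean norm on $\mathbb{R}^d$, and $\|W\|=(\E|W|^2)^{1/2}$ for the root-mean-square norm of a random vector $W$. A distribution and its density share one symbol. The KL-divergence and the relative Fisher information are
\[
H_\nu(\rho)=\E_\rho\Big[\log\frac{\rho}{\nu}\Big],\qquad
J_\nu(\rho)=\E_\rho\Big[\Big|\nabla\log\frac{\rho}{\nu}\Big|^2\Big],
\]
with value $+\infty$ when $\rho$ lacks the required density or regularity. The symbol $\tilde O$ omits logarithmic factors.

\section{Preliminaries}\label{s2}

\subsection{Problem Setting and Algorithms}

Let $F=\frac1n\sum_{i=1}^nf_i$ with $n\ge2$, let $\gamma>0$, and let $\d\nu\propto\e^{-\gamma F}\d x$ be a probability measure on $\mathbb{R}^d$. Fix a step size $\eta>0$, a batch size $B\in\{1,\dots,n\}$ and an epoch length $m\ge1$. Both algorithms iterate
\[
X_{k+1}=X_k-\eta v_k+\sqrt{2\eta/\gamma}\,\xi_k,\qquad \xi_k\sim N(0,I_d).
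\]
Epoch $s=0,1,\dots$ begins with $v_{sm}=\nabla F(X_{sm})$. For $sm<k<(s+1)m$,
\begin{align*}
\text{SVRG-LD:}\quad v_k&=v_{sm}+\frac1B\sum_{i\in I_k}\big(\nabla f_i(X_k)-\nabla f_i(X_{sm})\big),\\
\text{SARAH-LD:}\quad v_k&=v_{k-1}+\frac1B\sum_{i\in I_k}\big(\nabla f_i(X_k)-\nabla f_i(X_{k-1})\big),
\end{align*}
where $I_k$ is a uniformly random $B$-element subset of $\{1,\dots,n\}$. The initial point, the subsets and the Gaussian vectors are mutually independent. For either algorithm, $\rho_k$ denotes the law of $X_k$. We put
\[
\Xi=\frac{n-B}{B(n-1)}\le\frac1B.
\]

\subsection{Assumptions}

\begin{assumption}\label{as1}
Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as2}
There is $\alpha>0$ such that $2\alpha H_\nu(\rho)\le J_\nu(\rho)$ for every probability density $\rho$.
\end{assumption}

These are the assumptions of \citet{KS2022}, except that we do not ask for higher derivatives of the $f_i$.

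\section{Main Results}\label{s3}

\subsection{Convergence of SVRG-LD and SARAH-LD}

One statement covers both algorithms.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that $0<\eta\le\frac1{10mL}$. Then SVRG-LD and SARAH-LD satisfy, for every $k\ge0$,
\begin{equation}\label{eq:main}
H_\nu(\rho_k)\le\e^{-\frac{\alpha\eta}{\gamma}k}H_\nu(\rho_0)+A,
\qquad A:=\frac{12\eta\gamma dL^2}{\alpha}(1+m\Xi).
\end{equation}
Moreover, whenever $\|X_0\|<\infty$, each step satisfies
\begin{equation}\label{eq:step}
H_\nu(\rho_{k+1})-A\le\e^{-\frac{\alpha\eta}{\gamma}}\big(H_\nu(\rho_k)-A\big).
\end{equation}
\end{theorem}

The original theorems follow by comparing constants.

\begin{corollary}[Theorems 1 and 2 of \citealp{KS2022}]\label{cor1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. If $0<\eta<\frac{\alpha}{16\sqrt6L^2m\gamma}$, then for every $k$, SVRG-LD satisfies
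\[
H_\nu(\rho_k)\le\e^{-\frac{\alpha\eta}{\gamma}k}H_\nu(\rho_0)+\frac{224\eta\gamma dL^2}{3\alpha}(2+3\Xi+2m\Xi).
\]
If $0<\eta<\frac{\alpha}{16\sqrt2L^2m\gamma}$, then for every $k$, SARAH-LD satisfies
\[
H_\nu(\rho_k)\le\e^{-\frac{\alpha\eta}{\gamma}k}H_\nu(\rho_0)+\frac{32\eta\gamma dL^2}{3\alpha}(2+\Xi+2m\Xi).
\]
\end{corollary}

The original statements also assume $\gamma\ge1$ and, for SVRG-LD, $B\ge m$. Neither condition is needed here.

\begin{remark}
For a deterministic start such as $X_0=0$, we have $H_\nu(\rho_0)=\infty$, so \eqref{eq:main} gives no information. However, $\rho_1$ is then Gaussian and has finite KL-divergence, and \eqref{eq:step} gives $H_\nu(\rho_k)\le\e^{-\alpha\eta(k-1)/\gamma}H_\nu(\rho_1)+A$ for $k\ge1$.
\end{remark}

\paragraph{Proof Sketch}
Take $\gamma=1$, and let $Y$ be the current point, possibly in the middle of a step. Let $G$ be the largest $\|v_j\|$ so far in the epoch. All points of the epoch up to $Y$ are within root-mean-square distance $D=m\eta G+\sqrt{2m\eta d}$ of each other. By smoothness, every such $v_j$ is within $2LD$ of $\nabla F(Y)$, so
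\[
G\le\|\nabla F(Y)\|+2LD.
\]
Since $m\eta L$ is small, we can solve for $D$. The error of the estimator is thus bounded in terms of $\|\nabla F(Y)\|$, which is controlled by the current Fisher information $J$. This leads to $H'\le-\frac12J+\alpha A$ at every time inside a step, and LSI turns this into $H'\le-\alpha(H-A)$.

\subsection{Gradient Complexity}

\begin{corollary}\label{cor2}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that $0<\epsilon\le H_\nu(\rho_0)<\infty$. Let $\kappa=\gamma L/\alpha$, and choose
\[
B=m=\lceil\sqrt n\,\rceil,\qquad
\eta=\min\Big\{\frac1{10mL},\ \frac{\alpha\epsilon}{48\gamma dL^2}\Big\}.
\]
Then both algorithms reach $H_\nu(\rho_k)\le\epsilon$ using
$\tilde O\big(n\kappa+d\sqrt n\,\kappa^2/\epsilon\big)$
evaluations of individual gradients $\nabla f_i$.
\end{corollary}

The bound of \citet{KS2022} has $n\kappa^2$ in place of $n\kappa$. The difference matters only when $\epsilon\gtrsim d/\sqrt n$.

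\section{Discussion and Conclusion}\label{s4}

An epoch lasts for time $m\eta$. When this is a small fraction of $1/L$, the current gradient controls all the stochastic gradients of the epoch, and SVRG-LD and SARAH-LD can be analyzed one step at a time.

This condition on $m\eta L$ is also the limit of the method. For recursive estimators restarted with probability $p$, and with $\gamma=1$, \citet{SSR2022} allow steps of order $\min\{\sqrt p/L,\,p/\alpha\}$. With $p=1/m$, these can be larger than ours. We make no claim that the step size or the bias in Theorem~\ref{thm} is optimal.

\appendix

\section{Proof of Theorem \ref{thm} and Corollaries \ref{cor1} and \ref{cor2}}\label{app}

Replacing $(f_i,L,\eta,\gamma)$ by $(\gamma f_i,\gamma L,\eta/\gamma,1)$ leaves the iterates, $\nu$, $\alpha$, $\eta L$, $\eta/\gamma$ and $A$ unchanged. We therefore take $\gamma=1$ in the lemmas and in the proof of Theorem~\ref{thm}. Assumption~\ref{as1} is in force throughout. The gradients grow at most linearly, so if $X_0$ is square integrable, then so are all $X_k$ and $v_k$.

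\subsection{Preparation for the Proof}

The first lemma contains everything that concerns variance reduction. Put
\[
\tau=m\eta,\qquad \theta=\sqrt\Xi+1/\sqrt m\le2.
\]

\begin{lemmaA}\label{lem:epoch}
Let $\|X_0\|<\infty$ and $\tau L\le\frac1{10}$. For $k\ge0$ and $0<t\le\eta$, let $Y=X_k-tv_k+\sqrt{2t}\,\xi_k$. Then both algorithms satisfy
\[
\|v_k-\nabla F(Y)\|\le\tfrac54\,\theta L\big(\tau\|\nabla F(Y)\|+\sqrt{2\tau d}\big).
\]
\end{lemmaA}

\begin{proof}
Choose $s$ with $sm\le k<(s+1)m$, let $j$ range over $sm,\dots,k$, and set
\[
G=\max_j\|v_j\|,\qquad D=\tau G+\sqrt{2\tau d}.
\]
The sequence $X_{sm},\dots,X_k,Y$ makes at most $m$ steps. Two of its terms that are $l$ steps apart differ by $l$ drift terms and a centered Gaussian vector with covariance at most $2l\eta I_d$. Their distance in $\|\cdot\|$ is therefore at most
\begin{equation}\label{eq:dist}
l\eta G+\sqrt{2l\eta d}\le\sqrt{l/m}\,D.
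\end{equation}

Next, take vectors $a_1,\dots,a_n$ with mean $\bar a$, and put $c_i=a_i-\bar a$. Since $\sum_{i\ne i'}\langle c_i,c_{i'}\rangle=-\sum_i|c_i|^2$, a uniformly random $B$-element subset $I$ satisfies
\begin{equation}\label{eq:batch}
\E\Big|\frac1B\sum_{i\in I}c_i\Big|^2
=\frac1{B^2}\Big(\frac Bn-\frac{B(B-1)}{n(n-1)}\Big)\sum_i|c_i|^2
=\frac\Xi n\sum_i|c_i|^2\le\Xi\max_i|a_i|^2.
\end{equation}
Let $e_j=v_j-\nabla F(X_j)$, so that $e_{sm}=0$. For $j>sm$, apply \eqref{eq:batch} conditionally on everything drawn before $I_j$, and then apply \eqref{eq:dist}.
\begin{itemize}
\item For SVRG-LD, $e_j$ is the centered batch mean of $a_i=\nabla f_i(X_j)-\nabla f_i(X_{sm})$. Hence $\|e_j\|^2\le\Xi L^2D^2$.
\item For SARAH-LD, $e_j-e_{j-1}$ is the centered batch mean of $a_i=\nabla f_i(X_j)-\nabla f_i(X_{j-1})$. Hence $\|e_j-e_{j-1}\|^2\le\Xi L^2D^2/m$. These increments have conditional mean zero, so they are orthogonal, and again $\|e_j\|^2\le\Xi L^2D^2$.
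\end{itemize}
In both cases, \eqref{eq:dist} gives
\[
\|v_j-\nabla F(Y)\|\le\|e_j\|+L\|X_j-Y\|\le
\begin{cases}2LD&\text{for every }j,\\ \theta LD&\text{for }j=k.\end{cases}
\]
The first bound implies $G\le\|\nabla F(Y)\|+2LD$, and so
\[
D\le\tau\|\nabla F(Y)\|+\tfrac15D+\sqrt{2\tau d}.
\]
Since $D$ is finite, we can solve for it and substitute into the second bound.
\end{proof}

The second lemma collects the known estimates for one Langevin step. Its proof is a short calculation, followed by two regularity checks that are often left implicit.

\begin{lemmaA}\label{lem:step}
Let $X$ and $v$ be square integrable, and let $\xi\sim N(0,I_d)$ be independent of $(X,v)$. Let $p_t$ be the law of $Y_t=X-tv+\sqrt{2t}\,\xi$, and write $H(t)=H_\nu(p_t)$ and $J(t)=J_\nu(p_t)$. For $t>0$, both are finite, $H$ is differentiable, and
\begin{align}
H'(t)&\le-J(t)+\sqrt{J(t)}\,\|v-\nabla F(Y_t)\|,\label{eq:diss}\\
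\|\nabla F(Y_t)\|^2&\le J(t)+2Ld.\label{eq:grad}
\end{align}
Also, $\limsup_{t\downarrow0}H(t)\le H(0)$.
\end{lemmaA}

\begin{proof}
For $t>0$ we have $p_t(y)=(4\pi t)^{-d/2}\,\E\,\e^{-R^2/4t}$, where $R=|y-X+tv|$. Let $\ell_t=\log(p_t/\nu)$. Differentiating in $y$ gives Tweedie's formula \citep{E2011} in the form
\[
U:=\nabla\ell_t(Y_t)=\nabla F(Y_t)-\E[\xi\mid Y_t]/\sqrt{2t}.
\]
In particular, $J(t)=\|U\|^2<\infty$. The chain rule $H'(t)=\E\langle U,\frac{\d}{\d t}Y_t\rangle$ is justified below. As $U$ is a function of $Y_t$, it yields
\[
H'(t)=\E\big\langle U,\,-v+\xi/\sqrt{2t}\big\rangle
=\E\big\langle U,\,-v+\nabla F(Y_t)-U\big\rangle,
\]
and \eqref{eq:diss} follows from the Cauchy-Schwarz inequality. For \eqref{eq:grad}, expand $\|U\|^2$ and use the independence of $\xi$ and $X-tv$:
\[
\|\nabla F(Y_t)\|^2-J(t)\le\frac2{\sqrt{2t}}\E\langle\nabla F(Y_t),\xi\rangle
=\frac2{\sqrt{2t}}\E\langle\nabla F(Y_t)-\nabla F(X-tv),\xi\rangle\le2Ld.
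\]

\emph{The chain rule.} The variables $R$ and $\e^{-R^2/4t}$ have nonpositive covariance, because the second is a decreasing function of the first. Thus
\[
|\nabla\log p_t(y)|\le\frac{\E[R\,\e^{-R^2/4t}]}{2t\,\E[\e^{-R^2/4t}]}\le\frac{\E R}{2t}.
\]
So $\nabla\ell_t(y)$, which is continuous in $(t,y)$, grows at most linearly in $y$, locally uniformly in $t>0$. It follows that $\E\ell_r(Y_t)$ is finite for all $r,t>0$. The nonnegativity of the KL-divergences between $p_r$ and $p_t$ gives
\[
\E[\ell_r(Y_t)-\ell_r(Y_r)]\le H(t)-H(r)\le\E[\ell_t(Y_t)-\ell_t(Y_r)].
\]
Divide by $t-r$ and let $r\to t$. By the mean value theorem, both outer integrands tend to $\langle U,\frac{\d}{\d t}Y_t\rangle$ and are dominated by a constant multiple of $(1+|X|+|v|+|\xi|)^2$. Dominated convergence proves the chain rule.

\emph{The limit $t\downarrow0$.} We may assume $H(0)<\infty$. With $S$ denoting differential entropy, $H(t)=\E F(Y_t)-S(Y_t)+\mathrm{const}$, and $\E F(Y_t)\to\E F(X)$ because $F$ grows at most quadratically. Conditioning does not increase entropy, so
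\[
S(X)+S(\sqrt{2t}\,\xi)\le S(X)+S(Y_t\mid X)=S(Y_t)+S(X\mid Y_t)\le S(Y_t)+S(X-Y_t).
\]
Now use the Gaussian maximum entropy bound $S(W)\le\frac d2\log(2\pi\e\|W\|^2/d)$, which is an equality for $W=\sqrt{2t}\,\xi$ \citep[Chapter 8]{CT2006}. Since $\|X-Y_t\|^2=2td+t^2\|v\|^2$, we obtain
\[
S(X)-S(Y_t)\le\frac d2\log\Big(1+\frac{t\|v\|^2}{2d}\Big)\longrightarrow0.\qedhere
\]
\end{proof}

The last lemma is also standard. We use it only to match the hypotheses of the original theorems.

\begin{lemmaA}\label{lem:std}
Under Assumption \ref{as2}, every $\rho$ with $H_\nu(\rho)<\infty$ has a finite second moment, and $\alpha\le L$.
\end{lemmaA}

\begin{proof}
Herbst's bound \citep[Proposition 5.4.1]{BGL2014} states that, under LSI, every $\lambda$-Lipschitz function $g$ is $\nu$-integrable and satisfies $\log\E_\nu\e^{g}\le\E_\nu g+\lambda^2/(2\alpha)$. In particular, $\E_\nu\e^{c|x|^2}<\infty$ for some $c>0$. The first claim follows from the Gibbs variational inequality $\E_\rho g\le H_\nu(\rho)+\log\E_\nu\e^g$ with $g=c|x|^2$. For the second, let $\rho$ be the translate of $\nu$ by $w$, and take $g=\alpha\langle w,x\rangle$. Then
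\[
\frac\alpha2|w|^2\le H_\nu(\rho)=\E_\nu[F(x+w)-F(x)]\le|w|\,\E_\nu|\nabla F|+\frac L2|w|^2.
\]
Divide by $|w|^2$ and let $|w|\to\infty$.
\end{proof}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem \ref{thm}]
If $H_\nu(\rho_0)=\infty$, then \eqref{eq:main} is trivial. By Lemma~\ref{lem:std}, it is therefore enough to treat $\|X_0\|<\infty$. Fix $k$ and apply Lemma~\ref{lem:step} to $(X_k,v_k,\xi_k)$, so that $H(0)=H_\nu(\rho_k)$ and $H(\eta)=H_\nu(\rho_{k+1})$.

Let $0<t\le\eta$. By \eqref{eq:grad}, $\|\nabla F(Y_t)\|\le\sqrt J+\sqrt{2Ld}$. Insert this into Lemma~\ref{lem:epoch}. Since $\frac54\theta\tau L\le\frac14$ and $\tau\sqrt{2Ld}\le\frac13\sqrt{2\tau d}$, we get
\[
\|v_k-\nabla F(Y_t)\|\le\tfrac14\sqrt J+b,\qquad b:=\tfrac53\theta L\sqrt{2\tau d}.
\]
From $\theta^2\tau\le2\eta(1+m\Xi)$ we have $b^2\le\frac{100}9\eta dL^2(1+m\Xi)\le\alpha A$. Now \eqref{eq:diss} and LSI give
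\[
H'\le-\tfrac34J+b\sqrt J\le-\tfrac12J+b^2\le-\alpha(H-A).
\]
Thus $\e^{\alpha t}(H(t)-A)$ is nonincreasing on $(0,\eta]$. Comparing $t=\eta$ with $t\downarrow0$ proves \eqref{eq:step}, and iterating \eqref{eq:step} proves \eqref{eq:main}.
\end{proof}

We return to general $\gamma$, for which Lemma~\ref{lem:std} reads $\alpha\le\gamma L$.

\begin{proof}[Proof of Corollary \ref{cor1}]
Either step size condition implies $\eta<\frac1{16\sqrt2\,mL}<\frac1{10mL}$, so Theorem~\ref{thm} applies. It remains to note that
\[
12(1+m\Xi)\le\tfrac{32}3(2+\Xi+2m\Xi)\le\tfrac{224}3(2+3\Xi+2m\Xi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Since $m\Xi\le1$, the choice of $\eta$ gives $A\le\epsilon/2$. By \eqref{eq:main}, it suffices to take
\[
k=\Big\lceil\max\Big\{10m\kappa,\ \frac{48d\kappa^2}{\epsilon}\Big\}\log\frac{2H_\nu(\rho_0)}{\epsilon}\Big\rceil.
\]
These steps use at most $n\lceil k/m\rceil+2Bk=O(n+\sqrt n\,k)$ gradient evaluations. As $\kappa\ge1$, this is the stated bound.
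\end{proof}

\end{document}
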